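# The price of triangulating first: limits of edge removal in Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kjærulff's approximation scheme triangulates the moral graph of a Bayesian network and then removes weak edges. We determine how wide the initial triangulation must be if the scheme, run without re-triangulation, is to compete with deleting weak arcs beforehand.

We construct binary networks of bounded degree and treewidth $w$ in which deleting arbitrarily weak arcs leaves treewidth 2. Yet for fixed $\eta>0$, edge removal cannot reach width $(1-\eta)w$ without a divergence of order $w$, unless the initial triangulation has width $w+\Omega(w/\log w)$. The order $w/\log w$ is exact for networks with polynomially many variables in $w$. For these, some triangulation of width $w+O(w/\log w)$ can be reduced to width $w^\gamma$, for any fixed $\gamma>0$, with no more divergence than a given submodel of fixed treewidth. We also construct networks with at most two parents per variable on which every minimal triangulation fails, whatever its width.

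**Key words.** belief network, junction tree, edge removal, arc deletion, minimal triangulation, treewidth, lower bound.

## 1 Introduction

The cost of inference in a junction tree is exponential in the size of its largest clique. Kjærulff (1993, 1994) proposed to lower this cost by removing edges, one at a time, from a triangulation of the moral graph. We call such a triangulation a *cover*. Each removal loses a conditional mutual information which can be computed in one clique, and these losses add up to the Kullback-Leibler divergence of the final model. Kjærulff (1993) works with minimal covers, and closes by suggesting that edges might instead be selected before the junction tree is built. Error bounds for deleting arcs from the network itself were later given by van Engelen (1997) and by Choi, Chan & Darwiche (2005).

We ask what is lost by triangulating first. The difficulty is that every later graph must be a triangulated subgraph of the cover. Suppose, for example, that the cover is complete on $t+2$ vertices except for one edge $ab$, and that only the edges at $a$ and $b$ matter. These edges form a graph of treewidth 2, but inside the cover they can only be triangulated with width $t$. This example is easily repaired: adding $ab$ increases the width of the cover by one. One might hope that a little extra width always suffices.

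We show that it does not. For networks of treewidth $w$, an excess of order $w/\log w$ may be needed before edge removal can save even one per cent of the width at moderate loss (Theorem 1). This holds for every rule of selecting edges. If the number of variables is polynomial in $w$, an excess of the same order suffices to bring the width down to $w^\gamma$ with the accuracy of any given submodel of fixed treewidth (Theorem 3 and Corollary 1). Minimality of the cover is a separate obstacle, even when no limit is put on its width (Theorem 2).

We know of no earlier lower bound of this kind. The closest work on Bayesian networks is that of Bartels & Bilmes (2006). They showed that non-minimal triangulations can be arbitrarily better for exact inference when some variables are deterministic, whereas a minimal triangulation is optimal when none are. Our networks have no deterministic variables, and the advantage arises only under approximation. In graph theory, Hendrey & Wood (2025) studied the structure of the bags in tree-decompositions of nearly optimal width. They showed that a constant excess does not suffice to give the bags of a 1-planar graph bounded treewidth. Our requirement is different: the decomposition must be refined by a narrow decomposition of a prescribed subgraph. Ideas borrowed for the proofs are credited where they are used.

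Section 2 fixes terminology, and Section 3 turns pairs of graphs into networks. Sections 4 and 5 contain the lower bounds for narrow covers and for minimal covers. Section 6 proves the upper bound, and Section 7 discusses what remains open.

## 2 Terminology

### 2.1 Graphs

Graphs are finite and need not be connected, and logarithms are to base 2. The *width* of a triangulated graph is the size of its largest clique minus one. The *treewidth* of a graph is the least width of a triangulated supergraph. The treewidth of a network is that of its moral graph. A cover is *minimal* if no proper spanning subgraph of it is a cover.

A graph is triangulated if and only if its vertices $v$ can be represented by subtrees $T_v$ of a tree $T$, so that two vertices are adjacent exactly when their subtrees share a node (Gavril 1974). For a graph with $n$ vertices, a junction tree gives such a representation with at most $n$ nodes. Pairwise intersecting subtrees have a common node. Hence the width plus one is the largest number of subtrees containing a node.

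Contracting a connected set of vertices amounts to taking the union of their subtrees. Thus induced subgraphs and contractions of a triangulated graph are triangulated and have no larger width.

**Lemma 1** *Let $A$ and $B$ be disjoint connected sets in a triangulated graph, with no edge between them. If they are joined by $u$ paths whose interiors are pairwise disjoint and avoid $A\cup B$, then the width is at least $u$.*

**Proof:** The unions $T_A$ and $T_B$ of the corresponding subtrees are disjoint subtrees. Let $tt'$ be the first edge of the path from $T_A$ to $T_B$, with $t\in T_A$. Each of the $u$ paths has a vertex whose subtree contains both $t$ and $t'$, and this vertex is in neither $A$ nor $B$. So $t$ lies in at least $u+1$ subtrees. □

### 2.2 Edge removals

Write $C(p,q)=\sum p\log(p/q)$. For a triangulated graph $F$ on the set $V$ of variables, let $p_F$ be the distribution which factorizes according to $F$ and has the same clique marginals as $p$.

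A *removal sequence* starts from a cover $G$ and deletes edges one at a time, keeping the graph triangulated. This includes the deletion of edges which have become superfluous. No edge is added along the way. We use four standard facts.

1. A sequence ending in $F$ produces $p_F$, and its total *loss* is $C(p,p_F)$ (Kjærulff 1993, Lemma 3 and Theorem 12).
2. Every triangulated spanning subgraph of $G$ is the end of some sequence (Lauritzen 1996, Lemma 2.21).
3. If $q$ factorizes according to $F$, then $C(p,q)=C(p,p_F)+C(p_F,q)\ge C(p,p_F)$.
4. The variables can be ordered so that the earlier neighbours $\mathrm{pa}_F(v)$ of each $v$ form a complete set. With $\mathrm{Ent}$ denoting entropy under $p$,
$$C(p,p_F)=\sum_{v\in V}\mathrm{Ent}(v\mid \mathrm{pa}_F(v))-\mathrm{Ent}(V).\tag{1}$$

By the third fact, our lower bounds cannot be avoided by fitting other potentials to the final graph.

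## 3 Networks with weak arcs

Let $\Gamma$ be a graph and $\Sigma$ a spanning subgraph of maximum degree at most 3. Edges of $\Sigma$ are *strong*, and the other edges of $\Gamma$ are *weak*. We define a network $p_\theta$ whose variables take values $\pm1$. Each vertex $v$ is a uniformly distributed variable $x_v$ without parents. Each edge $e=uv$ has a variable $y_e$ with parents $x_u,x_v$, and
$$p_\theta(y_e\mid x_u,x_v)=\tfrac12(1+\theta_e\,y_ex_ux_v).$$
Here $\theta_e=1/2$ for strong edges and $\theta_e=\theta\in(0,1/2]$ for weak edges. All conditional probabilities lie in $[1/4,3/4]$.

The moral graph is $\Gamma$ with a triangle attached to each edge, so its treewidth is the larger of 2 and that of $\Gamma$. Setting $\theta=0$ amounts to deleting the arcs into the variables $y_e$ of weak edges. The resulting network $p_0$ has treewidth 2 whenever $\Sigma$ has.

**Lemma 2** *There is an absolute constant $c_0>0$ such that the following hold for all $\Gamma$, $\Sigma$ and $\varepsilon>0$, once $\theta>0$ is small enough.*

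*(i) Every probability under $p_\theta$, given any evidence, is within a factor $2^{\varepsilon}$ of its value under $p_0$.*

*(ii) If a triangulated graph $F$ on the variables lacks an edge of each of $j$ different components of $\Sigma$, then $C(p_\theta,(p_\theta)_F)\ge c_0j$.*

**Proof:** Since $p_0$ is positive and $p_\theta\to p_0$, (i) holds. There are finitely many $F$, and (1) is continuous in $p$. It therefore suffices to prove (ii) for $p=p_0$ with the constant $2c_0$.

Under $p_0$ the variables fall into independent groups $U$. There is one for each component of $\Sigma$, including its variables $y_e$, and a singleton for each weak edge. In (1), conditioning on variables of other groups has no effect. Hence
$$C(p,p_F)=\sum_U C\big(p_U,(p_U)_{F[U]}\big),$$
where $p_U$ is the marginal on $U$ and $F[U]$ is the induced subgraph.

Suppose that $F$ lacks a strong edge $uv$ in $U$. Then $x_u$ and $x_v$ are independent given the rest of $U$ under $(p_U)_{F[U]}$. By the chain rule, the term for $U$ is at least their conditional mutual information under $p_U$. Their conditional distribution under $p_U$ is proportional to
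$$3^{(\pm x_ux_v+gx_u+hx_v)/2},\qquad g,h\in\{-2,-1,0,1,2\}.$$
There are finitely many such distributions, and none is a product. Let $2c_0$ be the least of their mutual informations. □

## 4 Covers of nearly optimal width

We first describe a graph of treewidth 2 whose narrow triangulations need long edges. We then place many copies of it in a host graph where each edge passing over a clique costs one unit of width.

### 4.1 Narrow triangulations need long edges

Let $K=2^d$, and let $\nu(i)$ be the exponent of 2 in $i$. The graph $R_K$ consists of $K$ paths, called *strands*. For $1\le i\le K$, strand $i$ has the vertices $(i,a)$ with integer *offsets* $|a|\le 3\cdot2^{\nu(i)}$, joined in order. For $i<K$, each end of strand $i$ is also joined to the vertex with the same offset on strand $i+2^{\nu(i)}$, its *parent*.

The children of strand $i$ are the strands $i-2^j$ with $0\le j<\nu(i)$. Strand $i$ and its descendants number $2^{\nu(i)}$. At most $\min(K,3K/|a|)$ strands have a vertex at offset $a$.

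The graph $R_K$ has maximum degree 3. It has treewidth 2, because a shortest strand runs parallel to an unbranched piece of its parent, so the strands can be removed in turn by series and parallel reductions. It is a variant of the reflected trees of Blanco et al. (2023), with geometrically growing lengths as in the Steiner tree example of Borchers & Du (1997).

**Lemma 3** *Let $F\supseteq R_K$ be a triangulated graph on the same vertices, of width at most $s$. Then $F$ has a matching in which each edge joins an offset $-a\le-3$ to an offset $b\ge3$, and such that the sum of $a+b-2$ over these edges is at least $K-s$.*

**Proof:** The *route* of $i$ starts at $(i,0)$ and runs outwards in both directions, stepping to the parent at the end of each strand, until it reaches $(K,\pm3K)$.

Consider a vertex at offset $\pm a$ with $a\ge3$. It lies on the route of its own strand. It also lies on the $2^j$ routes coming from each child of that strand attached at distance $3\cdot2^j\le a$, and on no others. This makes at most $2a/3$ routes.

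Take a maximal matching among the edges of $F$ which join an offset $\le-3$ to an offset $\ge3$. The ends of an edge from $-a$ to $b$ lie on at most $2(a+b)/3\le a+b-2$ routes. It remains to show that the number $u$ of routes avoiding all matched vertices is at most $s$.

Assume $u\ge1$. Let $A$ and $B$ consist of the vertices of these routes with offsets $\le-3$ and $\ge3$, respectively. Both sets are connected, since the routes have common ends. By maximality of the matching, no edge of $F$ joins them. The pieces of the routes between offsets $-3$ and $3$ have disjoint interiors, so Lemma 1 gives $u\le s$. □

### 4.2 Long edges widen the cover

Let $P$ be the graph on an interval of integers in which two numbers are adjacent when they differ by at most $m$. A *window* is a set of $m+1$ consecutive vertices. An edge *jumps* a window if it has one end below the window and one end above it.

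**Lemma 4** *If a triangulated supergraph of $P$ has $r\le(m+1)/2$ disjoint edges jumping the same window $W$, then its width is at least $m+r$.*

**Proof:** The part of $P$ below $W$ is complete or $m$-connected. By Menger's theorem it contains disjoint paths from the $r$ lower ends to the $r$ vertices immediately below $W$. The same holds above $W$.

We obtain $r$ disjoint connected sets outside $W$. Each contains a vertex at distance $i\le r$ below $W$ and a vertex at distance $j\le r$ above $W$. The sets are therefore pairwise adjacent. The two vertices are adjacent to the first $m+1-i$ and the last $m+1-j$ vertices of $W$, respectively. Together these make up all of $W$, since $i+j\le m+1$. Contracting the sets gives a complete set of size $m+1+r$. □

### 4.3 An excess of order $w/\log w$ is necessary

**Theorem 1** *Fix $0<\eta<1$ and $\varepsilon>0$. For infinitely many $w$ there is a Bayesian network of treewidth $w$ with the following properties.*

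*(i) It has at most $w^4$ binary variables, each with at most two parents and three children. All its conditional probabilities lie in $[1/4,3/4]$.*

*(ii) Deleting arcs gives a network of treewidth 2, and changes no probability, under any evidence, by more than a factor $2^\varepsilon$.*

*(iii) Suppose a removal sequence starts from a cover of width at most*
$$w+\frac{\eta^2w}{200\log w}$$
*and has loss at most $c_0w$. Then it ends with width greater than $(1-\eta)w$.*

**Proof:** Let $d$ be large, and put
$$K=2^d,\qquad \Delta=\lceil12d/\eta\rceil,\qquad m=\lfloor(1+\eta/2)K\rfloor,\qquad N=6K.$$

*Placing the copies.* Take $N$ copies of $R_K$. In copy $j$, where $0\le j<N$, give each vertex of offset $a$ the *time* $3K+j\Delta+a$. All times lie in $\{0,\dots,2N\Delta-1\}$.

We count the strands present at a given time. The copy with the nearest centre contributes at most $K$. The $i$th nearest of the other centres is at distance at least $i\Delta/2$. Its copy contributes at most $6K/(i\Delta)$ strands, and none if $i>K/2$. The total is at most
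$$K+\frac{6K}{\Delta}\sum_{i\le K/2}\frac1i\le K+\frac{6Kd}{\Delta}\le(1+\eta/2)K.$$

Each strand occupies an interval of time. We can therefore assign the strands to *tracks* $1,\dots,m$ so that strands on the same track occupy disjoint intervals. Give the vertex at time $\tau$ on track $i$ the number $m\tau+i$. The ends of each edge then differ by at most $m$. So the copies are disjoint subgraphs of the graph $P$ on $\{1,\dots,2N\Delta m\}$.

*Reducing the degree.* We expand vertices into paths, in the manner of Markov & Shi (2011). Order the edges of $P$ by their larger end, and then by their smaller end. Replace each vertex $v$ by a path $Q_v$ with one vertex $(v,e)$ for each incident edge $e$, in this order. Join $(u,e)$ to $(v,e)$ for each edge $e=uv$. The resulting graph $\Gamma$ has maximum degree 3. It contracts to $P$, so its treewidth $w$ is at least $m$.

For an upper bound, go through the edges of $P$ in order. Hold the latest vertex of each path $Q_u$ which has been begun but not finished. At $e=uv$, advance on $Q_u$ and then on $Q_v$, adding each new vertex before dropping the old one. While the larger end is $v$, only paths $Q_u$ with $v-m\le u\le v$ are in use. The held sets thus form a path-decomposition with bags of size at most $m+2$. Hence $m\le w\le m+1$.

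Let the strong edges be those corresponding to edges of the copies, together with the edges of $Q_v$ for each $v$ in a copy. Each copy gives one component of $\Sigma$, which is a subdivision of $R_K$ with pendant paths. So $\Sigma$ has treewidth 2. Take the network $p_\theta$ of Section 3, with $\theta$ as in Lemma 2. It has at most $10m^2N\Delta\le w^4$ variables. This proves (i) and (ii).

*Counting the jumps.* Let a sequence lead from a cover $G$ to $F$ with loss at most $c_0w$. Let $s$ be the width of the subgraph of $F$ induced by the vertices of $\Gamma$, and suppose that $s\le(1-\eta)w$. Since $w\le(1+\eta/2)K+1$, we have
$$K-s\ge\eta K/2-1.$$
Call a copy *intact* if $F$ contains all edges of its component of $\Sigma$. By Lemma 2, at most $w\le N/2$ copies are not intact.

Restrict $G$ to the vertices of $\Gamma$ and contract each $Q_v$. This gives a triangulated graph $\hat G\supseteq P$ which is no wider than $G$. For an intact copy, restrict $F$ to the corresponding component of $\Sigma$ and contract in the same way. This gives a triangulated subgraph of $\hat G$ which contains the copy and has width at most $s$.

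Apply Lemma 3 to each of these subgraphs. The resulting edges form a matching in $\hat G$, because the copies are disjoint. Let $W_\tau=\{m\tau+1,\dots,m\tau+m+1\}$. An edge from time $\sigma-a$ to time $\sigma+b$ jumps $W_\tau$ for each of the $a+b-2$ values
$$\sigma-a+1\le\tau\le\sigma+b-2.$$
There are fewer than $2N\Delta$ such windows. One of them is therefore jumped by at least
$$\frac{(N/2)(K-s)}{2N\Delta}=\frac{K-s}{4\Delta}$$
disjoint edges. Apply Lemma 4 with $r=\lceil (K-s)/(4\Delta)\rceil\le(m+1)/2$. Using $\Delta\le13d/\eta$, $K\ge2(w-1)/3$ and $d\le\log w$, we find that the width of $G$ is at least
$$w-1+\frac{\eta K/2-1}{4\Delta}\ \ge\ w-2+\frac{\eta^2(w-1)}{156\log w}.$$
For large $d$ this exceeds the bound in (iii). □

With $n$ binary variables, the tables of a junction tree of width $s$ have between $2^{s+1}$ and $2n\,2^{s+1}$ entries in total. The theorem therefore applies to every cover whose cost is within a factor $2^{o(w/\log w)}$ of the minimum. From such a cover, edge removal with loss at most $c_0w$ leaves a cost above $2^{(1-\eta)w}$. Deleting the weak arcs first gives cost $O(w^4)$.

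Nor does it help to continue by annihilating small probabilities (Jensen & Andersen 1990). The large complete set found in the proof consists of variables $x_v$, whose joint distribution is uniform. Discarding up to half of the probability mass leaves at least $2^{(1-\eta)w}$ non-zero entries in a table containing them.

## 5 Minimal covers

Theorem 1 leaves open the possibility that some wide minimal cover works well. We now exclude this for another family of networks. The construction uses the array of paths and hubs known as the Pohoata–Davies graph (Pohoata 2014).

We need the following result of Parra & Scheffler (1997). The ends of each edge added by a minimal triangulation lie in a common minimal separator of the original graph. Such a separator leaves two components in each of which all its vertices have neighbours. Taking shortest paths through these components shows that the two ends lie on a common chordless cycle of length at least 4.

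**Theorem 2** *For every $t\ge2$ and $\varepsilon>0$ there is a Bayesian network of treewidth $t$ or $t+1$ with the following properties.*

*(i) It has $O(t^3)$ binary variables, each with at most two parents. All its conditional probabilities lie in $[1/4,3/4]$.*

*(ii) Statement (ii) of Theorem 1 holds.*

*(iii) Every removal sequence which starts from a minimal cover and ends with width less than $t$ has loss at least $c_0t$.*

**Proof:** Take paths $A=a_1\cdots a_t$ and $B=b_1\cdots b_t$, *hubs* $h_1,\dots,h_t$, and, for $1\le j\le t$, a path $z_{j1}\cdots z_{jt}$ called a *row*. Add the edges $a_ih_i$, $h_iz_{ji}$ and $z_{jt}b_j$ for all $i,j$. Deleting the hubs leaves a forest, and contracting the rows produces a copy of $K_{t,t}$. So the treewidth is $t$ or $t+1$.

Let the strong edges be those of $A$, of $B$, and of the $t$ disjoint paths
$$a_i\,h_i\,z_{ii}\,z_{i,i+1}\cdots z_{it}\,b_i.$$
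They form a subdivided ladder, which has treewidth 2 and maximum degree at most 3. Let $\Gamma$ consist of $t$ disjoint copies of the whole graph, and take the network of Section 3 with $\theta$ small. Then (i) and (ii) hold.

We claim that no chordless cycle of the moral graph meets both $A$ and $B$. Such a cycle contains no $y_e$, since these vertices are simplicial. It contains a hub, since the hubs separate $A$ from $B$. Let $h_i$ be its hub of largest index.

A vertex of $A$ and a vertex of $B$ divide the cycle into two arcs. In the absence of $h_{i+1},\dots,h_t$, the set $\{z_{1i},\dots,z_{ti}\}$ separates $A$ from $B$. Each arc therefore has an interior vertex in this set. But $h_i$ is interior to one arc and adjacent to that vertex of the other arc. This is a chord, and the claim follows.

Hence no minimal cover has an edge between $A$ and $B$. By Lemma 1, a triangulated subgraph of such a cover which contains a whole ladder has width at least $t$. A sequence ending with smaller width must remove a strong edge from each of the $t$ copies, and Lemma 2 gives (iii). □

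## 6 Widening a cover

We now show that the order of the excess in Theorem 1 cannot be increased for networks of polynomial size.

Throughout this section, $G$ is a triangulated graph with $n$ vertices and width $w$. It is represented by subtrees $T_v$ of a tree $T$ with at most $n$ nodes. Further, $H$ is a spanning subgraph of $G$ of treewidth at most $k$. For a vertex set $U$, let $\mathrm{adj}(U)$ be the set of its neighbours in $H$ outside $U$. Connectivity of vertex sets refers to $H$. Put
$$\kappa=4(k+1),\qquad b=2^{6(k+1)}.$$

The plan is to divide $H$ recursively into parts $U$, and to make $\mathrm{adj}(U)$ complete for a small selection of them.

### 6.1 The subgraph has a shallow hierarchy of parts

The first lemma is a form of the standard construction of decompositions of logarithmic depth (cf. Bodlaender & Hagerup 1998).

**Lemma 5** *There is a rooted forest of vertex sets, called parts, whose roots are the components of $H$ and whose depth is at most $3\log n+2$. Each part $U$ has the following properties.*

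*(i) $U$ is the disjoint union of a set $S_U$ and at most $b$ children. No edge of $H$ joins two different children.*

*(ii) $|\mathrm{adj}(U)|\le\kappa$. The set $B_U=\mathrm{adj}(U)\cup S_U$ has at most $6(k+1)$ elements and contains $\mathrm{adj}(U')$ for each child $U'$.*

*(iii) Either $U$ is connected, or $S_U=\emptyset$ and $\mathrm{adj}(U')=\mathrm{adj}(U)$ for each child $U'$.*

**Proof:** We maintain that all components of a part have the same set of neighbours, of size at most $\kappa$.

For any vertex set $Z$, one can delete at most $k+1$ vertices from $H$ so that each remaining component contains at most half of $Z$ (Robertson & Seymour 1986). If $U$ is connected, do this for $Z=U$ and for $Z=\mathrm{adj}(U)$. Let $S$ be the union of the two deleted sets, and put $S_U=S\cap U$. Each component of $U\setminus S_U$ has at most $|U|/2$ vertices and at most $|S|+\kappa/2\le\kappa$ neighbours. These neighbours lie in $B_U$. Form the children by uniting the components which have the same neighbours. There are at most $b$ of them.

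If $U$ is not connected, list its components and find the first at which the running size exceeds $|U|/2$. The children are this component, the union of those before it, and the union of those after it. Empty sets are omitted.

A child of a disconnected part is connected or has at most half its size. A grandchild of a connected part has at most half its size. Sizes therefore halve within any three steps, which bounds the depth. □

Each vertex $v$ belongs to exactly one set $S_U$. By (ii), the parts $U$ with $v\in B_U$ form a subtree of the forest. By (i), each edge of $H$ lies in some $B_U$. Finally, $B_U\cap B_{U'}=\mathrm{adj}(U')$ when $U'$ is a child of $U$.

**Lemma 6** *Each part $U$ can be given a non-empty subtree $I_U$ of $T$, called its span, such that*

*(i) $I_U$ is the smallest subtree containing some set of at most $\kappa$ nodes;*

*(ii) $I_U$ meets $T_v$ for every $v\in\mathrm{adj}(U)$;*

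*(iii) $I_U$ lies in the union $J_U$ of the spans of the children of $U$ and the subtrees $T_x$ with $x\in S_U$.*

**Proof:** Work upwards from the leaves. If $U$ is not connected, give it the span of any child.

If $U$ is connected, shrink each child to a single vertex in the subgraph of $H$ induced by $U$. The resulting graph is connected, and each of its edges corresponds to two intersecting subtrees in the union $J_U$. So $J_U$ is a subtree. It meets $T_v$ for each $v\in\mathrm{adj}(U)$, since $v$ has a neighbour in $S_U$ or in a child. Choose one node of $J_U\cap T_v$ for each such $v$, and let $I_U$ be the smallest subtree containing them. If $\mathrm{adj}(U)$ is empty, choose any one node of $J_U$. □

### 6.2 The parts can be grouped into thin teams

Extending the subtrees of $\mathrm{adj}(U)$ over $I_U$ makes $\mathrm{adj}(U)$ complete. The next lemma identifies parts for which these extensions overlap little. It was suggested by the low-congestion path systems of Bojańczyk & Pilipczuk (2016).

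**Lemma 7** *The forest can be partitioned into subtrees, called teams, such that the following hold for every node $t$ of $T$. Here the top part of a team is called its leader.*

*(i) At most $w+1$ leaders have $t$ in their span.*

*(ii) In each team, at most $\kappa$ parts of any one depth have $t$ in their span.*

**Proof:** Each root is a leader. For a leader $U$, we build the levels $\mathcal A_0=\{U\},\mathcal A_1,\dots$ of its team so that
$$I_U\ \subseteq\ \bigcup_{U'\in\mathcal A_i}I_{U'}\ \cup\ \bigcup_{j<i}\ \bigcup_{U'\in\mathcal A_j}\ \bigcup_{x\in S_{U'}}T_x.\tag{2}$$
By Lemma 6(iii), the family of all children of members of $\mathcal A_i$ would preserve (2). Let $\mathcal A_{i+1}$ be a minimal subfamily which does so. The children left out become leaders of new teams.

Eventually $\mathcal A_i$ is empty. Then (2) shows that $I_U$ is covered by the subtrees $T_x$ with $x\in S_{U'}$ for some member $U'$ of the team. Different teams use different vertices $x$, and $t$ lies in at most $w+1$ subtrees. This proves (i).

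For (ii), note that $I_U$ lies in the union of at most $\kappa$ paths starting at $t$. A span containing $t$ meets each of these paths in an initial segment. Among the members of $\mathcal A_i$ with $t$ in their span, choose for each path one whose span reaches farthest along it. The remaining such members could be dropped without violating (2). By minimality there are none. □

### 6.3 An excess of order $w/\log w$ is sufficient

**Theorem 3** *Fix $k\ge1$, $\alpha\ge1$ and $\gamma>0$. There is a constant $c$ such that the following holds for all sufficiently large $w$. Let $G$ be a triangulated graph of width $w$ with at most $w^\alpha$ vertices, and let $H$ be a spanning subgraph of treewidth at most $k$. Then there are triangulated graphs $F$ and $G^*$ on the same vertices, with $G\subseteq G^*$ and $H\subseteq F\subseteq G^*$, such that $G^*$ has width at most $w+cw/\log w$ and $F$ has width at most $w^\gamma$.*

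**Proof:** Choose a constant $\beta\in(0,1)$ with $(e\kappa b/\beta)^{4\alpha\beta}\le2^{\gamma/2}$. This is possible since $\beta\log(1/\beta)\to0$ as $\beta\to0$. Put
$$D=\lfloor4\alpha\log w\rfloor,\qquad \ell=\Big\lfloor\frac{\log w}{12(k+1)}\Big\rfloor,\qquad M=50\alpha(k+1),\qquad L=\lfloor\beta D/M\rfloor .$$
For large $w$, the forest has depth at most $D$, we have $D/\ell+1\le M$, and $L=\Theta(\log w)$.

*Selecting leaders.* We use the shifting technique of Baker (1994), with independent shifts in different regions. The *rank* of a leader is the number of leaders among its proper ancestors. A *block* consists of a part whose depth is divisible by $\ell$, together with its descendants fewer than $\ell$ levels below it. A block has at most $b^\ell\le\sqrt w$ parts. For each block, independently choose a uniform residue modulo $L$, and *select* the leaders in the block whose rank has that residue.

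Let $Z_t$ be the number of selected parts with $t$ in their span. This is a sum of independent contributions in $[0,\sqrt w]$, one from each block. By Lemma 7(i), its mean is at most $(w+1)/L$. Chernoff's bound gives
$$\Pr\Big[Z_t>\frac{2(w+1)}L\Big]\le\exp\Big(-\frac{w+1}{3L\sqrt w}\Big)<w^{-\alpha}.$$
We can therefore fix a selection with $Z_t\le2(w+1)/L$ for all nodes $t$ of $T$.

*The graph $G^*$.* Let $T_v^*$ be the union of $T_v$ and the spans of all selected parts $U$ with $v\in\mathrm{adj}(U)$. It is a subtree by Lemma 6(ii). The graph $G^*$ represented by these subtrees is triangulated and contains $G$. Its width is at most
$$w+2\kappa(w+1)/L=w+O(w/\log w).$$

*The graph $F$.* Take a separate copy of $T$ for each part $U$, with nodes $(U,t)$. Going down the forest, attach the copy for each child $U'$ to the copy for its parent $U$ as follows.

- If $U'$ is not selected, identify the two copies of the subtree $I_{U'}$.
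- If $U'$ is selected, add one edge from $(U',t)$ to $(U,t)$, for some $t\in I_{U'}$.

Both operations produce trees. Join the trees of different roots by arbitrary edges to obtain a single tree.

Represent $v$ by the nodes $(U,t)$ with $v\in B_U$ and $t\in T_v^*$. These nodes form a subtree within each relevant copy. Suppose that $v$ occurs in the copies for both $U$ and its child $U'$, so that $v\in\mathrm{adj}(U')$. If $U'$ is not selected, the two subtrees share a node, by Lemma 6(ii). If $U'$ is selected, they are joined by the new edge, since $I_{U'}\subseteq T_v^*$. So $v$ is represented by a subtree.

Let $F$ be the triangulated graph thus represented. It contains $H$, because each edge $uv$ of $H$ lies in some $B_U$, and $T_u$ meets $T_v$. It is contained in $G^*$, because the identifications preserve the coordinate $t$.

*The width of $F$.* A node of the new tree is a class of identified nodes $(U,t)$ with a common $t$. The parts in the class form a subtree of the forest, with a top part $U_0$. All of them except possibly $U_0$ are unselected and have $t$ in their span.

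Along a path down from $U_0$, the leaders have consecutive ranks. So within the class, such a path contains fewer than $L$ leaders other than $U_0$ in each block. It meets at most $M$ blocks, and hence contains at most $LM\le\beta D$ such leaders.

We specify a part $U$ of the class as follows. First give the depths of the $j$ leaders other than $U_0$ on the path from $U_0$ to $U$. Next identify these leaders in turn. The parent of each has a known depth and belongs to a known team, namely that of the previous leader or of $U_0$. By Lemma 7(ii), there are at most $\kappa$ choices for the parent, and thus at most $\kappa b$ for the leader. Finally give the depth of $U$, which leaves at most $\kappa$ choices in the last team.

The number of parts in the class is therefore at most
$$\kappa(D+1)\sum_{j\le\beta D}\binom Dj(\kappa b)^j\ \le\ \kappa(D+1)\Big(\frac{e\kappa b}{\beta}\Big)^{\beta D}\ \le\ \kappa(D+1)\,w^{\gamma/2}.$$
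Each part contributes at most $6(k+1)$ vertices to the node. For large $w$ the total is at most $w^\gamma$. □

**Corollary 1** *Let $k,\alpha,\gamma,c$ be as in Theorem 3. Let $p$ be a Bayesian network of sufficiently large treewidth $w$, with at most $w^\alpha$ variables. Let $q$ factorize according to a spanning subgraph of its moral graph of treewidth at most $k$. Then some removal sequence starts from a cover of width at most $w+cw/\log w$, ends with width at most $w^\gamma$, and has loss at most $C(p,q)$.*

**Proof:** Apply Theorem 3 to a cover of width $w$ and the given subgraph. By Section 2.2, $F$ can be reached from $G^*$. Since $q$ factorizes according to $F$, we have $C(p,p_F)\le C(p,q)$. □

## 7 Concluding remarks

The networks of Theorem 1 satisfy the hypotheses of Corollary 1 with $k=2$, $\alpha=4$ and $C(p,q)\le\varepsilon$. They therefore show a threshold. If the excess width of the cover is a small multiple of $w/\log w$, then almost all the width remains, even at a loss of order $w$. If it may be a large multiple of $w/\log w$, then a suitable cover can be reduced to width $w^\gamma$ at loss $\varepsilon$.

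For exact inference one seeks a cover which is minimal and of low cost. Theorems 1 and 2 show that each of these aims can be exponentially harmful when edge removal is to follow. This supports Kjærulff's suggestion of identifying weak dependences before triangulating. Theorem 3 also uses such knowledge, since its cover depends on the subgraph $H$.

Two questions remain. The upper bound assumes that the number of variables is polynomial in $w$, and we do not know whether this assumption can be dropped. The lower bounds concern sequences which stay inside the initial cover, the setting in which Kjærulff proved that the losses add up. They do not apply to procedures which insert new fill edges between removals.
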